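\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\EG}{\mathcal{E}_{\rm G}}
\newcommand{\EP}{\mathcal{E}_{\rm P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How Many Gaussians Does It Take to Make a Ball?\\ Approximation of Radial Distributions by Finite Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
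\maketitle

\begin{abstract}
We ask how many components a mixture of Gaussians, or of product distributions, needs in order to approximate a radial distribution in total variation as the dimension $d$ grows. We find the limiting error as a function of the number of components. For the density proportional to $\exp(-\|x\|^\beta)$, a bounded number of Gaussians achieves any fixed accuracy when $\beta\le2$, while a vanishing error takes $(\beta/2)^{d/4+o(d)}$ of them when $\beta>2$. The uniform distribution on a ball takes $(cd)^{d/4}$ Gaussians or $(cd)^{d/2}$ products, with $c$ depending on the accuracy. For products and $\beta>2$, the exponent is the rate-distortion function of a chi-squared variable under an unbiasedness constraint.
\end{abstract}

\section{Introduction}

Gaussian mixtures, Naive Bayes mixtures (whose components are product distributions) and elliptical models are three standard ways of making density estimation tractable in high dimensions. \citet{AP} examined the last one through the radial densities proportional to $\psi(\|x\|)$, with a fixed shape function $\psi$. They proved limit theorems for the magnitude $\|X\|$ as the dimension grows, and suggested that Gaussian mixtures may therefore have a universality property.

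This raises a quantitative question. In any given dimension, both Gaussian and Naive Bayes mixtures can approximate a radial density. How many components do they need? For a distribution $P$ on $\R^d$, define
\[
\EG(P,N)=\inf\TV\Big(P,\sum_{k=1}^Nw_kQ_k\Big),
\]
where $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and the infimum is over probability vectors $(w_k)$ and non-degenerate Gaussians $Q_k$ with arbitrary means and covariance matrices. Define $\EP(P,N)$ in the same way, with the $Q_k$ arbitrary product distributions on $\R^d$.

Let $P_d$ be a radial distribution on $\R^d\setminus\{0\}$, and let $U_d$ be the magnitude of a draw from $P_d$. Our first theorem needs no further structure. Elsewhere we assume that $P_d$ has a density and that, for some $a_d$, some $\sigma_d\to0$, and some distribution $\nu$ with a density,
\begin{equation}\label{A}
(\log U_d-a_d)/\sigma_d\to\nu\quad\text{in total variation.}
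\end{equation}
The limit theorems of \citet{AP} hold in this form by Scheff\'e's lemma. We follow two of their examples throughout.

\begin{exa}
If $\psi(u)=\exp(-u^\beta)$, then $U_d^\beta$ is Gamma with shape $d/\beta$. So \eqref{A} holds with $\sigma_d^2=1/(\beta d)$ and $\nu=\cN(0,1)$.
\end{exa}

\begin{exa}
Let $\psi$ be bounded and supported on $[0,1]$, with $\psi(u)\sim a(1-u)^b$ as $u\uparrow1$, where $a>0$ and $b\ge0$. This includes the uniform distribution on the ball. The density of $-d\log U_d$ is proportional to $e^{-y}\psi(e^{-y/d})$. So \eqref{A} holds with $\sigma_d=1/d$ and $\nu$ the reflected Gamma distribution with shape $b+1$.
\end{exa}

We obtain the limits of both errors. In particular, they vanish at the following numbers of components, where $R_*>0$ is defined in \eqref{Rstar}.
\begin{center}
\begin{tabular}{lll}
\toprule
Shape function & Gaussians & Products\\
\midrule
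Example 1, $\beta\le2$ & any $N\to\infty$ & any $N\to\infty$\\
Example 1, $\beta>2$ & $(\beta/2)^{d/4+o(d)}$ & $e^{R_*d+o(d)}$\\
Example 2 & $(cd)^{d/4}$, $c\to\infty$ & $(cd)^{d/2}$, $c\to\infty$\\
\bottomrule
\end{tabular}
\end{center}
Thus the normal distribution sits at a transition from bounded to exponential complexity.

The limits involve a one-dimensional quantity. Write $\phi_t$ for $\cN(0,t^2)$ and for its density. Let $\cC_t$ be the set of convolutions $\pi*\phi_t$ with $\pi$ a distribution on $\R$, and put
\[
\Delta(\nu,t)=\inf_{\nu'\in\cC_t}\TV(\nu,\nu').
\]
The sets $\cC_t$ are convex and decrease with $t$, and
\begin{equation}\label{cont}
|\Delta(\nu,t)-\Delta(\nu',t')|\le\TV(\nu,\nu')+\TV(\phi_t,\phi_{t'}).
\end{equation}
If $\nu$ has a density, $\Delta(\nu,t)$ tends to $0$ as $t\to0$ and to $1$ as $t\to\infty$. Shifting a centered Gaussian can only lower the mass it gives to a symmetric interval, so
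\[
\Delta(\phi_1,t)=T(t^2),\qquad T(\lambda):=\TV\big(\cN(0,1),\cN(0,\max(\lambda,1))\big).
\]
We use two elementary facts without comment. The distance between two radial distributions equals that between their magnitudes. Also, convergence in total variation to a limit with a density is preserved under maps that tend to the identity in $C^1$ on compact sets.

Section~\ref{sec:G} treats Gaussian components and Section~\ref{sec:P} treats product components. Section~\ref{sec:D} compares the results with earlier work and returns to statistical modeling. Limits are as $d\to\infty$ unless otherwise stated.

\section{The case of Gaussian components}\label{sec:G}

In this section $P_d$ is any sequence of radial distributions and $N=N_d$ is any sequence of positive integers. Let $\rho_d$ be the distribution of $\log U_d$, and set
\[
s=N^{-1/(d-1)},\qquad \tau=s^2/\sqrt{2d}.
\]
We show that $N$ Gaussians resolve the magnitude to relative precision $\tau$ and no better.

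\subsection{Two lemmas}

All our upper bounds use the soft covering lemma \citep{Wyner,HV,Cuff}, which we recall with its proof.

\begin{lem}\label{lem:cover}
Let $Y$ have distribution $Q$, and conditional distribution $Q_w\ll Q$ given $W=w$. Put $L=\frac{dQ_W}{dQ}(Y)$. For any $A>0$ and integer $K\ge1$, there are $w_1,\dots,w_K$ such that
\[
\TV\Big(Q,\frac1K\sum_kQ_{w_k}\Big)\le\P(L>A)+\tfrac12\sqrt{A/K}.
\]
\end{lem}

\begin{proof}
Draw the $w_k$ as independent copies of $W$, and split each $dQ_{w_k}/dQ$ according to whether it exceeds $A$. In expected $L^1(Q)$ norm, the average of the large parts is within $2\P(L>A)$ of its mean. By a variance bound, the average of the small parts is within $\sqrt{A/K}$ of its mean.
\end{proof}

The lower bound rests on a dichotomy. Fix $\eta\in(0,1)$. Call a Gaussian vector $Y$ \emph{wide} if the distribution of $\log\|Y\|$ is within $\eta$ of a member of $\cC_{(1-\eta)^4\tau}$. Call it \emph{narrow} if, for some line $\mathsf L$ through the origin, it falls with probability at least $1-\eta$ in the cone
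\begin{equation}\label{cone}
\{x:\operatorname{dist}(x,\mathsf L)\le(1-\eta)s\|x\|\}.
\end{equation}

\begin{lem}\label{lem:dich}
For $d$ large enough, every non-degenerate Gaussian vector in $\R^d$ is wide or narrow.
\end{lem}

\begin{proof}
Suppose there are counterexamples $Y\sim\cN(\mu,\Sigma)$ with $d\to\infty$. We pass to subsequences freely. By rotating and scaling, assume that $\Sigma=\operatorname{diag}(\alpha_i)$ and $\E\|Y\|^2=1$. Put
\[
v_i^2=\Var(Y_i^2)=2\alpha_i^2+4\alpha_i\mu_i^2,\qquad v^2=\sum_iv_i^2,\qquad F=(\|Y\|^2-1)/v.
\]
We may assume that $v/\tau\to c\in[0,\infty]$ and that $F$ converges in distribution to some $F_\infty$. A standardized quadratic polynomial in Gaussian variables has fourth moment bounded by a universal constant, so $\Var F_\infty=1$. By \citet[Theorem 3.1]{NP}, if Gaussian polynomials of bounded degree converge in distribution to a limit with positive variance, then the limit has a density and the convergence holds in total variation. This applies to $F$.

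\smallskip\noindent\emph{Case 1: $c=\infty$.} For fixed $g\in\R$, multiplying $Y$ by $e^{\tau g}$ replaces $F$ by $e^{2\tau g}F+(e^{2\tau g}-1)/v$. This affine map tends to the identity, so the distance between $\log\|Y\|$ and $\log\|Y\|+\tau g$ tends to $0$. Integrating over $g\sim\phi_1$ shows that $Y$ is eventually wide.

\smallskip\noindent\emph{Case 2: $c<\infty$ and $\tr\Sigma\le(1-\eta)^3s^2$.} Here $v\to0$, so $\|Y\|\to1$ in probability. Also $\|Y-\mu\|^2$ has mean $\tr\Sigma$ and variance at most $v^2=O(s^4/d)$. Hence $Y$ is eventually narrow, with $\mathsf L$ a line containing $\mu$.

\smallskip\noindent\emph{Case 3: $c<\infty$ and $\tr\Sigma>(1-\eta)^3s^2$.} Order the coordinates so that $v_i$ is nonincreasing, and let $k=\lceil\sqrt d\,\rceil$. Then $\sum_{i\le k}\alpha_i\le\sqrt k\,v=o(s^2)$, and so
\[
\sum_{i>k}v_i^2\ge\frac2d\Big(\sum_{i>k}\alpha_i\Big)^2\ge(4-o(1))(1-\eta)^6\tau^2 .
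\]
In particular $c>0$. As $v_i^2\le v^2/k$ for $i>k$, Lyapunov's theorem shows that the contribution of these coordinates to $F$ is asymptotically normal. It is independent of the rest, so the distribution of $F_\infty$ is in $\cC_{2(1-\eta)^3/c}$. Since $v\to0$, the variable $(2/v)\log\|Y\|=\log(1+vF)/v$ tends to $F_\infty$ in total variation. Hence $Y$ is eventually wide.

Each case gives a contradiction.
\end{proof}

\subsection{The limiting error}

\begin{thm}\label{thm:G}
For all sequences $P_d$ and $N$ as above,
\[
\EG(P_d,N)\ge\Delta(\rho_d,\tau)-o(1).
\]
Suppose also that there are intervals $I_d$ with $\rho_d(I_d)\to1$ such that $\ell_d=1+|I_d|/\tau$ satisfies $\ell_d=o(N)$ and $\log\ell_d=o(d)$. Then $\EG(P_d,N)=\Delta(\rho_d,\tau)+o(1)$.

In particular, if \eqref{A} holds, $N\to\infty$ and $\tau/\sigma_d\to t\in(0,\infty)$, then $\EG(P_d,N)\to\Delta(\nu,t)$.
\end{thm}

\setcounter{exa}{0}
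\begin{exa}[Continued]
If $N\to\infty$ and $(\log N)/d\to R\in[0,\infty)$, then
\[
\EG(P_d,N)\to T\big(\tfrac12\beta e^{-4R}\big),
\]
which is zero exactly when $R\ge\frac14\log(\beta/2)$.
\end{exa}

\begin{exa}[Continued]
If $N=\lceil(cd)^{d/4}\rceil$, then $\EG(P_d,N)\to\Delta(\nu,1/\sqrt{2c})$. This limit tends to $1$ as $c\to0$ and to $0$ as $c\to\infty$. It is never zero, because $\cC_t$ is closed and its members have full support.
\end{exa}

\begin{proof}
Fix $\eta\in(0,1)$.

\smallskip\noindent\emph{Lower bound.} Let $Q=\sum_{k\le N}w_kQ_k$, and let $\cK$ be the union of the cones \eqref{cone} of its narrow components, one cone for each. The squared distance from a uniform unit vector to a line is $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which is stochastically larger than $\mathrm{Beta}(\frac{d-1}2,1)$. Therefore
\[
P_d(\cK)\le N\big((1-\eta)s\big)^{d-1}=(1-\eta)^{d-1}.
\]
Choose $\nu_k\in\cC_{(1-\eta)^4\tau}$ as in the definition when $Q_k$ is wide, and arbitrarily otherwise. For a Borel set $B\subset\R$, let $A=\{x:\log\|x\|\in B\}\setminus\cK$. Lemma~\ref{lem:dich} gives $Q_k(A)\le\nu_k(B)+\eta$ for every $k$, so
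\[
P_d(A)-Q(A)\ge\rho_d(B)-\sum_kw_k\nu_k(B)-\eta-(1-\eta)^{d-1}.
\]
Taking the supremum over $B$ gives $\TV(P_d,Q)\ge\Delta(\rho_d,(1-\eta)^4\tau)-\eta-o(1)$. Now use \eqref{cont} and let $\eta\to0$.

\smallskip\noindent\emph{Upper bound: one shell.} Let $r=\min\{(1+\eta)s,1\}$ and $\tau'=r^2/\sqrt{2d}$. We construct a radial vector $Y$ such that $(\log\|Y\|)/\tau'\to\phi_1$ in total variation, and whose distribution is within $o(1)$ of a mixture of $o(N/\ell_d)$ Gaussians.

If $r=1$, take $Y\sim\cN(0,I/d)$. Otherwise let $W$ be uniform on the unit sphere, and set
\[
Y=\big(\sqrt{1-r^2}+r^2g_0/d\big)W+rg/\sqrt{d-1},
\]
where, given $W$, the variables $g_0$ and $g$ are independent and standard normal in $\R$ and $W^\perp$. Given $W$, this is a flat Gaussian orthogonal to $W$. We have
\[
\|Y\|^2=1+r^2\big(\|g\|^2/(d-1)-1\big)+O_P(r^2/d),
\]
with the last term independent of $\|g\|$. The local limit theorem for the chi-squared distribution gives the required convergence of $\log\|Y\|$.

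The conditional density of $Y$ given $W$, evaluated at $Y$, is $r^{-(d+1)}(d/2\pi e)^{d/2}e^{o_P(d)}$. The unconditional density is $f_0(\|Y\|)/(|\mathbb S^{d-1}|\,\|Y\|^{d-1})$, where $f_0$ is the density of $\|Y\|$ and $|\mathbb S^{d-1}|=(2\pi e/d)^{d/2}e^{o(d)}$. With probability tending to one, $\|Y\|$ lies in a deterministic interval of length $o(r^2)$ around $1$, and consequently $\P(f_0(\|Y\|)<r^{-2})\to0$. So in Lemma~\ref{lem:cover},
\[
L\le r^{-(d-1)}e^{o_P(d)}=N(1+\eta)^{-(d-1)}e^{o_P(d)}.
\]
Thus $K=\lceil N(1+\eta)^{-(d-1)/2}\rceil$ components suffice. Since $r<1$ means $N>(1+\eta)^{d-1}$, we have $K=o(N/\ell_d)$.

\smallskip\noindent\emph{Upper bound: mixing shells.} Take $\pi$ with $\TV(\rho_d,\pi*\phi_\tau)\le\Delta(\rho_d,\tau)+\eta$. Move into $I_d$ the mass of $\pi$ at distance more than $\tau/\eta$ from $I_d$. That mass contributed at most $\eta^2$ to $(\pi*\phi_\tau)(I_d)$, so the distance grows by at most $\eta^2+o(1)$. Next round $\pi$ to the grid $\eta\tau\mathbb Z$, at a cost of at most $\eta$. Now $\pi$ has $O(\ell_d)$ atoms.

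With $a\sim\pi$ independent of $Y$, the radial vector $e^aY$ is within $o(1)$ of a mixture of $o(N)$ Gaussians. Its distance to $P_d$ is at most $\Delta(\rho_d,\tau)+3\eta+T((1+\eta)^4)+o(1)$. Let $\eta\to0$.

For the last assertion, take $I_d$ centered at $a_d$ with $|I_d|/\sigma_d\to\infty$ slowly enough, and use \eqref{cont}.
\end{proof}

\section{The case of product components}\label{sec:P}

From here on we assume \eqref{A}, scaled so that $e^{a_d}=\sqrt d$, and we assume that
\[
\theta=\lim 2d\sigma_d^2
\]
exists and is finite. The standard normal distribution $\gamma_d$ has $\nu=\phi_1$ and $\theta=1$. Example 1 has $\theta=2/\beta$, and Example 2 has $\theta=0$.

When $\nu=\phi_1$ and $\theta\ge1$, any $N\to\infty$ gives $\EP(P_d,N)\to0$. Indeed, for subexponential $N$ the construction in Theorem~\ref{thm:G} uses only centered isotropic Gaussians, which are products. We therefore consider $\theta<1$.

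\subsection{Shells of nearly Gaussian width}

Assume that $\nu=\phi_1$ and $0<\theta<1$. Product distributions are not preserved by rotations, and the problem no longer reduces to the magnitude. Every statistic of the form $\sum_ih(x_i)$ plays a role.

Let $\xi$ be a standard normal variable. Let $\cH$ be the Hilbert space of functions $h$ with $\E h(\xi)=0$ and $\|h\|^2=\E h(\xi)^2<\infty$. Put
\[
q(x)=(x^2-1)/\sqrt2,\qquad S_h(x)=d^{-1/2}\sum_{i=1}^dh(x_i).
\]
The statistic $S_q$ is a one-to-one function of $\|x\|$. It converges in total variation to $\cN(0,\theta)$ under $P_d$, and to $\cN(0,1)$ under $\gamma_d$. Hence $P_d$ is within $o(1)$ of the measure
\begin{equation}\label{tilt}
\theta^{-1/2}\exp\Big(-\frac{1-\theta}{2\theta}S_q^2\Big)\,\gamma_d .
\end{equation}
By the central limit theorem, $S_h$ then converges weakly under $P_d$ to $\cN(0,V(h))$, where
\[
V(h)=\|h\|^2-(1-\theta)\ip hq^2=\ip h{\Gamma h},\qquad\Gamma=I-(1-\theta)\,q\otimes q.
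\]

Writing $I(\xi;Z)$ for mutual information, define
\[
D_h(R)=\inf\big\{\E(h(\xi)-Z)^2:I(\xi;Z)\le R\big\},\qquad\Lambda(R)=\sup_{h\in\cH\setminus\{0\}}\frac{D_h(R)}{V(h)} .
\]
Thus $D_h$ is the usual distortion-rate function of $h(\xi)$. Both $D_h$ and $\Lambda$ are finite and convex, hence continuous on $(0,\infty)$, and $\Lambda(0)=1/\theta$. For bounded $h$, Pinsker's inequality shows that $D_h$ is continuous at $0$ as well. Finally, define
\begin{equation}\label{Rstar}
R_*=\inf\Big\{I(\xi;\tilde Z):\ \E[\tilde Z\mid\xi]=\xi^2,\ \ \E(\tilde Z-\xi^2)^2\le\frac{2\theta}{1-\theta}\Big\}.
\end{equation}

\begin{thm}\label{thm:P}
Under these assumptions, if $(\log N)/d\to R\in[0,\infty)$, then
\[
\EP(P_d,N)\to T(\Lambda(R)).
\]
The limit is zero if and only if $R\ge R_*$. The infimum \eqref{Rstar} is attained, and $0<R_*\le\frac12\log(1/\theta)$.
\end{thm}

\setcounter{exa}{0}
\begin{exa}[Continued]
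For $\beta>2$, the exponent $R_*$ is the least information about $\xi$ carried by an unbiased estimate of $\xi^2$ with mean squared error at most $4/(\beta-2)$.
\end{exa}

The definition of $\Lambda$ allows a different $Z$ for each $h$. The next lemma provides a single $Z$ that will serve for all of them.

\begin{lem}\label{lem:dual}
Let $\lambda>\max\{1,\Lambda(R)\}$ and $\eps>0$. There is a centered $Z$ with $I(\xi;Z)\le R$ such that $m(\xi)=\E[Z\mid\xi]$ satisfies
\[
\E Z^2+\frac{\|q-m\|^2}{\lambda-1}\le\frac1{\lambda(1-\theta)}+\eps .
\]
\end{lem}

\begin{proof}
Consider the set of pairs $(m,\E Z^2)\in\cH\times\R_+$, for centered square integrable $Z$ with $I(\xi;Z)\le R$. It is convex, because mutual information is convex in the conditional distribution of $Z$. On its closure, the continuous, convex and coercive function $F(m,a)=a+\|q-m\|^2/(\lambda-1)$ has a minimizer $(m_0,a_0)$.

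Put $h=(q-m_0)/(\lambda-1)$. The first-order condition says that $(m_0,a_0)$ also minimizes $a-2\ip hm$ on this closure. Therefore $D_h(R)=\|h\|^2+a_0-2\ip h{m_0}$. Substituting $m_0=q-(\lambda-1)h$ and using $D_h(R)\le\lambda V(h)$, we get
\[
F(m_0,a_0)=D_h(R)-\lambda\|h\|^2+2\ip hq\le2\ip hq-\lambda(1-\theta)\ip hq^2\le\frac1{\lambda(1-\theta)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:P}]
\emph{Lower bound.} We may assume $\Lambda(R)>1$. As $\sqrt{D_h(R)}$ is $1$-Lipschitz in $h$, the supremum defining $\Lambda$ can be restricted to functions taking finitely many values. Fix such an $h$, and numbers $V(h)<D<D'<D_h(R)$.

We use the strong converse to the rate-distortion theorem \citep[Chapter 7]{CK}. It states that, uniformly over points $m_1,\dots,m_N$ in $[\min h,\max h]^d$, the set
\[
\cK=\Big\{x:\min_{k\le N}\frac1d\sum_i(h(x_i)-m_{ki})^2\le D'\Big\}
\]
satisfies $\gamma_d(\cK)\to0$. (Rounding the points to a fine grid reduces this to the finite-alphabet statement.) By \eqref{tilt}, $P_d(\cK)\to0$ too.

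Given a mixture $Q$ of products $Q_1,\dots,Q_N$, let $m_{ki}$ be the mean of $h(x_i)$ under $Q_k$. If $S_h$ has variance less than $D$ under $Q_k$, Chebyshev's inequality gives $Q_k(\cK)=1-O(1/d)$. Otherwise the Berry--Esseen theorem gives $Q_k(|S_h|\le a)\le\phi_{\sqrt D}([-a,a])+O(d^{-1/2})$. So $A=\{|S_h|\le a\}\setminus\cK$ satisfies
\[
P_d(A)-Q(A)\ge\phi_{\sqrt{V(h)}}([-a,a])-\phi_{\sqrt D}([-a,a])-o(1).
\]
For the best $a$, the right side is $T(D/V(h))-o(1)$. Taking the supremum over $D$ and $h$ proves the lower bound.

\smallskip\noindent\emph{Upper bound: choice of $Z$.} For $R=0$, the single product $\gamma_d$ attains $T(1/\theta)$. So let $0<R'<R$ and $\lambda>\lambda'>\max\{1,\Lambda(R')\}$. Take $Z$ and $m$ from Lemma~\ref{lem:dual} applied to $(R',\lambda',\eps)$, and put
\[
\Gamma_0=I-\frac{m\otimes m}{\E Z^2+\eps}.
\]
This operator is positive with bounded inverse, since $\|m\|^2\le\E Z^2$. Apply the Cauchy--Schwarz inequality to $\ip hq=\ip hm+\ip h{q-m}$ to get
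\[
\ip hq^2\le\Big(\frac1{\lambda'(1-\theta)}+2\eps\Big)\Big(\frac{\ip hm^2}{\E Z^2+\eps}+(\lambda'-1)\|h\|^2\Big).
\]
The last factor equals $\lambda'\|h\|^2-\ip h{\Gamma_0h}$. Hence $\Gamma_0\preceq\lambda'\Gamma+O(\eps)I$, and we fix $\eps$ so small that $\Gamma_0\preceq\lambda\Gamma$.

Take a plane in $\cH$ containing $q$ and $m$. Both operators are the identity on its orthogonal complement. Within the plane, testing on vectors orthogonal to $q$ and to $m$ shows that the eigenvalues of $\Gamma^{-1/2}\Gamma_0\Gamma^{-1/2}$ satisfy $\lambda_2\le1\le\lambda_1\le\lambda$. Let $e_2$ be a unit eigenvector for $\lambda_2$, and put $\kappa=\sqrt{1-\lambda_2}\,\Gamma^{1/2}e_2$. Adding $\kappa\otimes\kappa$ to $\Gamma_0$ raises $\lambda_2$ to $1$. So on any finite-dimensional subspace containing the plane,
\begin{equation}\label{gauss}
\TV\big(\cN(0,\Gamma),\cN(0,\Gamma_0+\kappa\otimes\kappa)\big)=T(\lambda_1)\le T(\lambda).
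\end{equation}

\noindent\emph{Upper bound: the mixture.} Let $(\xi_i,Z_i)$, $i\le d$, be independent copies of $(\xi,Z)$, and put $S_Z=d^{-1/2}\sum_iZ_i$. For a bounded $g\in\cH$, reweight their joint distribution by the normalized weight
\[
w\propto\exp\big(S_g-S_Z^2/(2\eps)\big),
\]
and let $Q^g$ be the resulting distribution of $Y=(\xi_1,\dots,\xi_d)$. The normalizing constant has a positive limit and $e^{S_g}$ is bounded in $L^2$. So $w$ is bounded in $L^2$, and the new joint distribution is contiguous to the old one.

Given $W=(Z_1,\dots,Z_d)$, the coordinates of $Y$ remain independent after reweighting. The ratio in Lemma~\ref{lem:cover} is
\[
L=L_0\,\frac{w}{\E[w\mid Y]\,\E[w\mid W]},
\]
where $L_0$ and the expectations refer to the old distribution. By the law of large numbers and contiguity, $(\log L_0)/d\to I(\xi;Z)\le R'$ in probability under the new distribution. Under it, $w$ is tight, and each factor in the denominator is below $\delta$ with probability at most $\delta$. Hence $Q^g$ is within $o(1)$ of a mixture of $o(N)$ products.

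We now identify $Q^g$. Let $b=\E Z^2-\|m\|^2$. Under the old distribution and conditionally on $Y$, the sum $S_Z-S_m$ is asymptotically $\cN(0,b)$, since the law of large numbers verifies Lindeberg's conditions. Integrating out $W$, we find that $Q^g$ is within $o(1)$ of a constant multiple of
\begin{equation}\label{Qg}
\exp\Big(S_g-\frac{S_m^2}{2(b+\eps)}\Big)\,\gamma_d .
\end{equation}

Consider a fixed finite mixture $\sum_j\pi_jQ^{g_j}$. The densities in \eqref{tilt} and \eqref{Qg} are uniformly integrable, and are continuous functions of finitely many statistics $S_h$. The central limit theorem, followed by completing the squares, gives
\[
\TV\Big(P_d,\sum_j\pi_jQ^{g_j}\Big)\to\TV\Big(\cN(0,\Gamma),\sum_j\pi_j\cN(\Gamma_0g_j,\Gamma_0)\Big).
\]
The right side is computed on any finite-dimensional subspace containing the plane and the $g_j$.

Now $\cN(0,\Gamma_0+\kappa\otimes\kappa)$ is the mixture of $\cN(t\kappa,\Gamma_0)$ over $t\sim\phi_1$. Discretize $t$, and approximate each $t\Gamma_0^{-1}\kappa$ in $\cH$ by a bounded function $g_j$. The distance between $\cN(a,\Gamma_0)$ and $\cN(a',\Gamma_0)$ is at most $\|\Gamma_0^{-1/2}(a-a')\|$ on every such subspace, so these steps cost as little as we like. By \eqref{gauss}, $\limsup\EP(P_d,N)\le T(\lambda)$. Let $\lambda\downarrow\max\{1,\Lambda(R')\}$ and then $R'\uparrow R$.

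\smallskip\noindent\emph{The threshold.} With $\tilde Z=1+\sqrt2Z$, the constraints in \eqref{Rstar} read
\begin{equation}\label{unb}
\E[Z\mid\xi]=q(\xi),\qquad\E Z^2\le1/(1-\theta).
\end{equation}
If such a $Z$ has $I(\xi;Z)\le R$, estimating $h(\xi)$ by $(1-\theta)\ip hqZ$ gives $D_h(R)\le V(h)$. So $\Lambda(R)\le1$.

Conversely, suppose $\Lambda(R)\le1$. Lemma~\ref{lem:dual} with $\lambda\downarrow1$ and $\eps\downarrow0$ gives variables $Z_n$ with $I(\xi;Z_n)\le R$, with $\limsup\E Z_n^2\le1/(1-\theta)$, and with $\E[Z_n\mid\xi]\to q(\xi)$ in $L^2$. A weak limit point $(\xi,Z)$ satisfies \eqref{unb}, by uniform integrability and Fatou's lemma. It has $I(\xi;Z)\le R$ by lower semicontinuity.

The same compactness argument shows that $R_*$ is attained. It is positive because \eqref{unb} rules out independence. Taking $\tilde Z$ to be $\xi^2$ plus independent Gaussian noise of variance $2\theta/(1-\theta)$, the capacity bound for the Gaussian channel gives $R_*\le\frac12\log(1/\theta)$.
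\end{proof}

One might expect the magnitude, which corresponds to $h=q$, to determine the threshold. It never does. By the next proposition and continuity, the lower bound from $h=q$ is already zero at some rates below $R_*$.

\begin{prp}
For every $\theta\in(0,1)$, we have $D_q(R_*)<V(q)=\theta$.
\end{prp}

\begin{proof}
Let $Z$ satisfy \eqref{unb} with $I(\xi;Z)=R_*$, and let $\mu$ be the distribution of $\hat Z=(1-\theta)Z$. Then $D_q(R_*)\le\E(q(\xi)-\hat Z)^2\le\theta$. Suppose equality holds throughout. The convex function $D_q$ tends to $0$ at infinity, so it has a subgradient $-1/p<0$ at $R_*$. Hence $\hat Z$ minimizes $I(\xi;Z')+p\,\E(q(\xi)-Z')^2$ over all $Z'$.

For any $Z'$, the information $I(\xi;Z')$ is at most the mean relative entropy of the conditional distribution of $Z'$ with respect to $\mu$, with equality for $\hat Z$. By the Gibbs variational principle, the conditional distribution of $\hat Z$ is therefore proportional to $e^{-p(z-q(\xi))^2}\mu(dz)$.

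Let $M(y)=\int e^{2pyz-pz^2}\mu(dz)$, an entire function. The identity $\E[\hat Z\mid\xi]=(1-\theta)q(\xi)$ says that $(\log M)'(y)=2p(1-\theta)y$ on a half-line, hence on $\R$. So $e^{-pz^2}\mu(dz)$ is a multiple of a non-degenerate Gaussian, and $\hat Z<\min q$ with positive probability. Replacing $\hat Z$ by $\max(\hat Z,\min q)$ strictly lowers the distortion without raising the information, a contradiction.
\end{proof}

\subsection{Thin shells}

Assume now that $\theta=0$ and that $\sigma_d\ge d^{-C}$ for some constant $C$. The limit $\nu$ in \eqref{A} is arbitrary. The answer again takes the form found in Theorem~\ref{thm:G}, at a coarser resolution. With $\gamma_{\rm E}$ denoting Euler's constant, set
\[
\tau_{\rm P}=N^{-1/d}\big/\sqrt{8e^{\gamma_{\rm E}}d}.
\]

\begin{thm}\label{thm:thin}
Under these assumptions, if $\tau_{\rm P}/\sigma_d\to t\in(0,\infty)$, then $\EP(P_d,N)\to\Delta(\nu,t)$.
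\end{thm}

\setcounter{exa}{1}
\begin{exa}[Continued]
If $N=\lceil(cd)^{d/2}\rceil$, then $\EP(P_d,N)\to\Delta\big(\nu,(8e^{\gamma_{\rm E}}c)^{-1/2}\big)$.
\end{exa}

\begin{proof}
Let $\omega=2d\sigma_d=o(\sqrt d)$ and $S(x)=(\|x\|^2-d)/\omega$. Under $P_d$, we have $S\to\nu$ in total variation. Let $f$ be the density of $\xi^2$, so that
\[
-\log f(x^2)=\tfrac12\log(2\pi)+\log|x|+x^2/2,\qquad H:=-\E\log f(\xi^2)=\tfrac12\log(\pi e^{1-\gamma_{\rm E}}).
\]
For $u>0$ put $D_u=u^2\omega^2/d$, which tends to $0$, and $M_u=e^{dH}(2\pi eD_u)^{-d/2}$. The definition of $\tau_{\rm P}$ gives
\begin{equation}\label{Mu}
(M_u/N)^{1/d}\to t/u.
\end{equation}

A radial vector $X$ with $\|X\|^2/d\to1$ in probability is a standard normal vector times a scalar tending to $1$. For such a vector, the law of large numbers gives
\begin{equation}\label{lln}
-\frac1d\sum_i\log f(X_i^2)\to H\ \text{ in probability},\qquad\frac1d\sum_i\big(X_i^4+\log^2|X_i|\big)=O_P(1).
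\end{equation}

\noindent\emph{Lower bound.} Fix $0<u<u'<t$, and let $\delta=\omega d^{-1/4}$. Let $Q$ be a mixture of $N$ products, and consider one component. Under it the variables $x_i^2$ are independent. Let $B_i$ be a closed interval of length $\delta$ with the largest probability for $x_i^2$, and call this probability $1-p_i$.

The Kolmogorov--Rogozin inequality \citep[Chapter 2]{Petrov} states that $\sum_ix_i^2$ falls in any interval of length $\omega\ge\delta$ with probability at most a universal constant times $(\omega/\delta)(\sum_ip_i)^{-1/2}$. So if $\sum_ip_i\ge d^{3/4}$, the statistic $S$ falls in any fixed bounded set with probability $O(d^{-1/8})$.

If instead $\sum_ip_i<d^{3/4}$, split the component by conditioning on $J=\{i:x_i^2\in B_i\}$. Discard the pieces with $|J^c|>d^{7/8}$, which have total probability at most $d^{-1/8}$. Over all components, at most $Ne^{o(d)}$ pieces remain, and each is a product. In a given piece, let $m_i$ and $v_i$ be the mean and variance of $x_i^2$ for $i\in J$. There are two possibilities.
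\begin{itemize}
\item If $\sum_{J}v_i\ge u^2\omega^2$, apply the Berry--Esseen theorem to the sum over $J$. The distribution function of $S$ is then uniformly within $O(d^{-1/4})$ of that of a member of $\cC_u$.
\item Otherwise $\sum_J(x_i^2-m_i)^2$ has mean at most $u^2\omega^2$ and variance at most $\delta^2u^2\omega^2$. With probability $1-O(d^{-1/2})$, the vector $x$ then lies in the set $\{\sum_J(x_i^2-m_i)^2\le dD_{u'}\}$.
\end{itemize}
Let $\cK$ be the union of the sets arising in the second case. We claim that $P_d(\cK)\to0$.

Fix $0<\eta<\log(t/u')$. Let $\mathcal T$ be the set where $dP_d/d\gamma_d\le d/\omega$, and where $\prod_{i\in J}f(x_i^2)\le e^{-d(H-\eta)}$ for every $J$ with $|J^c|\le d^{7/8}$. The first condition has $P_d$-probability tending to one. Indeed, at the observed value of $\|x\|^2$, its density is $O_P(1/\omega)$ under $P_d$ and of order $d^{-1/2}$ under $\gamma_d$. The same holds for the second condition, by \eqref{lln} and the Cauchy--Schwarz inequality for the omitted terms.

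A ball of radius $\varrho$ in $\R^j$ has volume at most $(2\pi e\varrho^2/j)^{j/2}$. So each set making up $\cK$ meets $\mathcal T$ in $P_d$-probability at most
\[
(d/\omega)\,e^{-d(H-\eta)}\big(2\pi e\,dD_{u'}/|J|\big)^{|J|/2}=e^{\eta d+o(d)}/M_{u'},
\]
where we used $\sigma_d\ge d^{-C}$. The claim follows from \eqref{Mu} and a union bound.

Fix a finite partition of a bounded interval into subintervals. We have shown that there is $\nu'\in\cC_u$, depending on $Q$, such that for every union $B$ of these subintervals,
\[
Q(\{S\in B\}\setminus\cK)\le\nu'(B)+o(1),\qquad P_d(\{S\in B\}\setminus\cK)\ge\nu(B)-o(1),
\]
uniformly in $Q$. The densities in $\cC_u$ are uniformly Lipschitz, and $\nu$ has a density. So the partition can be chosen such that $\max_B(\nu(B)-\nu'(B))\ge\TV(\nu,\nu')-\eta$ for all $\nu'\in\cC_u$. Hence $\liminf\EP(P_d,N)\ge\Delta(\nu,u)-\eta$. Let $\eta\to0$ and then $u\uparrow t$.

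\smallskip\noindent\emph{Upper bound.} Fix $u>t$ and $a\in\R$, and write $D=D_u$. Let $\xi_i,g_i$ be independent standard normal variables, and put $Z_i=\xi_i^2+\sqrt Dg_i$. Condition on $\sum_iZ_i=d+a\omega$, and let $Q^a$ be the resulting distribution of $Y=(\xi_1,\dots,\xi_d)$.

The density of $Q^a$ with respect to $\gamma_d$ is proportional to $\phi_u(S-a)$, so $Q^a$ is radial. The $\chi^2_d$ density is $O(d^{-1/2})$ everywhere, and is equivalent to $(4\pi d)^{-1/2}$ within $o(\sqrt d)$ of $d$. Hence $S\to\cN(a,u^2)$ in total variation under $Q^a$.

Given $W=(Z_1,\dots,Z_d)$, the coordinates of $Y$ are independent. With $f_D=f*\phi_{\sqrt D}$, the ratio in Lemma~\ref{lem:cover} is
\[
L=\Big(\frac{dQ^a}{d\gamma_d}(Y)\Big)^{-1}\prod_i\frac{\phi_{\sqrt D}(\sqrt Dg_i)}{f_D(Z_i)}.
\]
The first factor is $O_P(1)$. Under the conditioning, $Y$ satisfies \eqref{lln}, and $(g_i)$ is a standard normal vector with every coordinate shifted by the same $O_P(d^{-1/2})$ amount. So the numerators multiply to $(2\pi eD)^{-d/2}e^{o_P(d)}$.

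It remains to compare $f_D(Z_i)$ with $f(\xi_i^2)$. As $f$ is decreasing on $(0,\infty)$, we have $f_D(y+\sqrt Dg)\ge f(y+1)\,\phi_1([g-1,g])$ for $y>0$ and $D\le1$. Therefore
\[
\log\frac{f(y)}{f_D(y+\sqrt Dg)}\le C_0(1+|\log y|+g^2)
\]
for a universal constant $C_0$. As $D\to0$, the left side tends to $0$ uniformly on any set where the right side is bounded. The right side has empirical mean square $O_P(1)$ over the points $(\xi_i^2,g_i)$. Truncating it at a large level gives $\sum_i\log(f(\xi_i^2)/f_D(Z_i))\le o_P(d)$.

Together with \eqref{lln}, this shows that $L\le M_ue^{o_P(d)}$. By \eqref{Mu} and Lemma~\ref{lem:cover}, $Q^a$ is within $o(1)$ of a mixture of $o(N)$ products. Finite mixtures of the distributions $\cN(a,u^2)$ are dense in $\cC_u$. Mixing finitely many $Q^a$ thus gives $\limsup\EP(P_d,N)\le\Delta(\nu,u)$. Let $u\downarrow t$.
\end{proof}

\section{Discussion}\label{sec:D}

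We know of no earlier treatment of this question, but several lines of work are close to it. \citet{DF} show that any $o(d)$ coordinates of a radial vector are close in total variation to a Gaussian scale mixture. \citet{SE} and \citet{AP} describe the concentration of the magnitude, and the latter also its fluctuations. Our results concern the whole vector, and take those fluctuations as input.

On approximation by finite mixtures, \citet{LB} give upper bounds with a constant that depends on a mixture representation of the target. \citet{MWY} obtain sharp orders for approximating Gaussian location mixtures in fixed dimension, with components of a prescribed covariance. Theorem~\ref{thm:G} lets the dimension grow and leaves the covariances free, which is why Lemma~\ref{lem:dich} is needed. Its scale $N^{-2/(d-1)}$ is familiar from the approximation of smooth convex bodies by polytopes \citep{Gruber}.

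\citet{EG} and \citet{Austin} show that distributions of low complexity are close to mixtures of few products in normalized transportation distance. Theorem~\ref{thm:P} shows how different total variation is. The measure \eqref{tilt} is a bounded tilt of a product by a single additive statistic, yet it needs exponentially many products. Counting conditionally independent components through mutual information goes back to \citet{Wyner}. There the exponent comes from independent repetitions of a fixed distribution, whereas here it comes from one draw in growing dimension. Unbiased compression has been studied for a different purpose in distributed optimization; see for example \citet{SSR}. The Gaussian mixing of exponential tilts in the proof of Theorem~\ref{thm:P} is the classical Hubbard--Stratonovich device.

Our theorems locate the number of components up to a factor $e^{o(d)}$. We do not have closed forms for $R_*$, or for $\Delta(\nu,t)$ in the Gamma case.

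\bigskip
\emph{What does this mean for mixture modeling?} A Gaussian limit for the magnitude is not enough to make a Gaussian mixture an economical model. The width of the shell matters, and it matters asymmetrically. A shell wider than the Gaussian one by a constant factor is reproduced by a few components. For a shell narrower by a constant factor, $e^{o(d)}$ components do no better in the limit than one. For $\psi(u)=\exp(-u^4)$, any procedure that returns a Gaussian or Naive Bayes mixture of subexponential size has limiting error at least $T(2)\approx0.17$, whatever the sample size. For the ball, the error tends to $1$ even with $e^{Cd}$ components, for any $C$. Since Gaussian mixtures are preserved by affine maps, the statements about them hold for elliptical distributions too.

The obstruction in Example 1 comes from the positivity of the weights. By Wiener's Tauberian theorem, the translates of $\phi_1$ span a dense subspace of $L^1(\R)$. So for every $\beta$, a bounded number of centered isotropic Gaussians with \emph{signed} weights achieves any fixed accuracy in $L^1$. Subtractive mixtures \citep{Loconte} are therefore exponentially more compact than ordinary ones for the simple log-concave density proportional to $\exp(-\|x\|^4)$.

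\end{document}
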